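\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem*{thmA}{Theorem A}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\tail}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title[Controlling the Kawahara equation with two Fourier modes]{Controlling the Kawahara equation with two Fourier modes: logarithmic cost, and exact controllability through one singular instant}
\author{Claude}
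\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean-zero solutions of the Kawahara equation on the circle, driven by a force in the span of $\sin x$ and $\cos x$. Let $0\le s<r$ and $T>0$. We prove that any two states in a ball of $H^r$ can be joined in time $T$, up to an error $\eps$ in $H^s$, along a trajectory whose $L^2$ norm is $O(\log(1/\eps))$, by a force polynomial in $1/\eps$. As $\eps\to0$, the least possible amplitude of the trajectory, in the worst case over the ball, lies between two absolute multiples of $\log(1/\eps)/((r-s)T)$. We also prove that any two states in $H^r$ can be joined exactly if the force may be singular at one instant $t_*$. The first Fourier mode of the solution is then $O(|t-t_*|^{-1})$, the rest is continuous in $H^s$, and no integrable rate would suffice. The proof uses resonant pulses and depends on the fifth-order dispersion.
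\end{abstract}

\keywords{Kawahara equation, cost of controllability, finite-dimensional control, normal form}
\subjclass{93B05, 35Q53}
\maketitle

\section{Introduction}

The Kawahara equation \cite{Kaw},
\[
u_t-u_{xxxxx}+\beta u_{xxx}+uu_x=0,
\]
describes weakly nonlinear long waves in regimes where third-order dispersion does not dominate. Examples are capillary--gravity waves in shallow water and magneto-acoustic waves in a plasma. We take $\beta\in\{-1,0,1\}$ and work on $\mathbb T=\mathbb R/2\pi\mathbb Z$. The mean is conserved, so we use the spaces $H^s_0$ of real functions $f=\sum_{n\ne0}\hat f(n)e^{inx}$, with
\[
\|f\|_s^2=\sum_{n\neq0}|n|^{2s}|\hat f(n)|^2,\qquad \|f\|=\|f\|_0 .
\]
Let $\cH_d=\operatorname{span}\{\sin kx,\cos kx:1\le k\le d\}$, let $P_d$ be the orthogonal projection onto $\cH_d$, and put $\cH=\cH_1$. Our control system is
\begin{equation}\label{eq}
u_t-u_{xxxxx}+\beta u_{xxx}+uu_x=\eta,\qquad u(0)=u_0,\qquad \eta(t)\in\cH .
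\end{equation}

For an arbitrary force supported in an open set, Zhang and Zhao proved exact controllability for small data \cite{ZZ12}, and for large data in large time \cite{ZZ15}. Ahamed and Mondal removed the restrictions on time and size by passing to approximate controllability and to finitely many Fourier modes. For the smallest set of modes their result reads as follows.

\begin{thmA}[\cite{AM}]
Let $\beta=1$, $s\in\mathbb N$ and $T,\eps>0$. For all $u_0,u_1\in H^s_0$ there is a piecewise constant $\cH$-valued control for which the solution of \eqref{eq} satisfies $\|u(T)-u_1\|_s\le\eps$.
\end{thmA}

Their proof follows the method of Agrachev and Sarychev \cite{AS05,AS06}, in the scaling form of \cite{GHM,Ner21}. This method also applies to the KdV and Benjamin--Ono equations \cite{Chen,Zhao}, and to polynomial equations on compact manifolds \cite{BDP}. With four modes, Mondal \cite{Mon} obtained controls for the Kawahara equation that depend continuously on the data.

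Theorem A leaves two questions. The first is its cost. Each new frequency is produced by a singular limit, the limits are nested, and no bound in terms of $\eps$ is given for the force or the trajectory. The second is what remains of exact controllability. Finitely many smooth profiles with ordinary controls cannot provide it, since they preserve smoothness. See \cite{Shi08} for a related obstruction, and \cite{Ner26} for a bilinear Schr\"odinger equation in which rough profiles remove the obstruction. We address both questions with the two profiles of Theorem A.

\begin{definition}
The \emph{amplitude}, the \emph{impulse} and the \emph{total force} of a controlled trajectory on $[0,T]$ are
\[
\cA=\sup_t\|u(t)\|,\qquad \cI=\sup_t\Big\|\int_0^t\eta\Big\|,\qquad \cF=\int_0^T\|\eta(t)\|\,dt .
\]
\end{definition}

The impulse is equivalent to the relaxation norm used in \cite{AS05}. In the next two theorems we fix real numbers $0\le s<r$, $R,T>0$ and $\theta\in(0,\frac12)$, and we put
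\[
N_\eps=\eps^{-1/(r-s)}.
\]
Both hold for $0<\eps<\eps_0$, where $\eps_0$ depends only on $s,r,R,T,\theta$.

\begin{theorem}[Upper bounds]\label{T1}
For all $u_0,u_1\in H^r_0$ with $\|u_0\|_r,\|u_1\|_r\le R$, there is $\eta\in L^\infty(0,T;\cH)$ such that $\|u(T)-u_1\|_s\le\eps$ and
\[
\max\{\cA,\cI\}\le(\sqrt2\,\pi+\theta)\,\frac{\log N_\eps}{T},\qquad \|\eta\|_{L^\infty(0,T;\cH)}\le N_\eps^{4+\theta}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{T2}
There is $u_1$ with $\|u_1\|_r=R$ such that every $\eta\in L^2(0,T;\cH)$ that steers $u_0=0$ to a state with $\|u(T)-u_1\|_s\le\eps$ satisfies
\[
\min\{\cA,\cI\}\ge\Big(\frac1{\sqrt2}-\theta\Big)\frac{\log N_\eps}{T},\qquad
\cA^8+\cA\cF\ge N_\eps^{4-\theta},\qquad \cF\ge N_\eps^{1/2-\theta}.
\]
\end{theorem}

Thus the optimal amplitude and impulse are of order $\log(1/\eps)/((r-s)T)$, with constants that do not depend on the size of the data. The optimal force is polynomial in $1/\eps$. Its exponent $4$ cannot be lowered along trajectories of amplitude $N_\eps^{o(1)}$.

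The same construction reaches the target exactly if it is carried through all frequencies.

\begin{theorem}[Exact controllability]\label{T3}
Let $0\le s<r$, $0<t_*<T$ and $u_0,u_1\in H_0^r$. There are an $\cH$-valued control $\eta$, bounded outside each neighbourhood of $t_*$, and a function $u\in C([0,T]\setminus\{t_*\};H^r_0)$ solving \eqref{eq} on both sides of $t_*$, such that:
\begin{enumerate}[(i)]
\item $u(0)=u_0$ and $u(T)=u_1$;
\item $(I-P_1)u$ extends to an element of $C([0,T];H^s_0)$, and $\|P_1u(t)\|\le C|t-t_*|^{-1}$;
\item for some sequence $h_j\downarrow0$, the solutions with initial state $u_0$ and bounded controls $\eta\mathbf 1_{|t-t_*|>h_j}$ converge at time $T$ to $u_1$ in $H^s$.
\end{enumerate}
Conversely, let $u$ solve \eqref{eq} on both sides of $t_*$, with a control that is locally square integrable there. Suppose that $(I-P_1)u$ extends to an element of $C([0,T];H^0_0)$ and that $\int_0^T\|P_1u\|\,dt<\infty$. If $u(0)\in C^\infty$, then $u(T)\in C^\infty$. Hence the rate in (ii) cannot be replaced by an integrable one.
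\end{theorem}

\begin{remark}
Averaging over a fine partition makes the control in Theorem \ref{T1} piecewise constant, as in Theorem A. We do not quantify $\eps_0$, and we do not close the factor $2\pi$ between the two logarithmic bounds. Without a restriction on the amplitude, we only locate the exponent of the force between $\frac12$ and $4$.
\end{remark}

The idea is to use the forced mode as a bilinear control for the others. A wave $b(t)e^{ix}$ couples the modes $k$ and $k+1$ with strength about $k|b|$. If $b$ oscillates at the difference of their linear frequencies, it exchanges their contents once $\int|b|\approx\pi/(2k)$. Climbing to frequency $N$ therefore costs $\sum_{k<N}1/k\approx\log N$. We send a small wave up this ladder, leave an adjustable part of it on each rung, and then descend along a fixed route. The frequencies of neighbouring transitions differ by about $20k^3$, which makes the errors summable. For KdV this difference is only of order $k$, and our argument does not apply.

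Several ingredients are borrowed. Building a state rung by rung is an idea of Law and Eberly \cite{LE}. Resonant pulses and ladder estimates for linear quantum systems are developed in \cite{Cha,BCC1,BCC2}. The excursion up and down is in the spirit of Coron's return method \cite{Cor}. The normal form is of the type used in \cite{Sha,BIT}, and the combination of uniform approximate controllability with Brouwer's theorem comes from \cite{AS05,Shi07}. The main work here is to run the ladder in a nonlinear equation, in a fixed time, with estimates independent of its length.

Section \ref{S2} states the analytic tools, and Section \ref{S3} treats the algebra of the ladder. The three theorems are proved in Section \ref{S4}. Section \ref{S5} contains the proofs of the tools.

\section{Well-posedness, Normal Form and Pulses}\label{S2}

Put $L=\partial_x^5-\beta\partial_x^3$, so that $Le^{inx}=i\omega_ne^{inx}$ with $\omega_n=n^5+\beta n^3$.

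\begin{proposition}[Well-posedness]\label{wp}
Let $s\ge0$. For $u_0\in H^s_0$ and $\eta\in L^2(0,T;\cH)$, problem \eqref{eq} has a solution $u\in C([0,T];H^s_0)$, unique in the associated Bourgain space. The map $(u_0,\eta)\mapsto u$ is Lipschitz on bounded sets.
\end{proposition}

The local statement is the known contraction argument in Bourgain spaces; see \cite{Kato,ZZ12} and \cite[Section 5]{AM}. Its existence time depends only on the norms of the data, so \eqref{L2} and Proposition \ref{nf} below make it global. We write $u(t)=\cR_t(u_0,\eta)$. The change $u(t,x)\mapsto u(T-t,-x)$ preserves \eqref{eq} and the class of controls, so the equation can also be solved backwards.

We need several reformulations of \eqref{eq}, all of the form
\begin{equation}\label{aux}
v_t=Lv-\Pi\partial_x\big(\tfrac12v^2+\zeta v\big)+f,\qquad v=\Pi v .
\end{equation}
Here $\Pi$ is $I$, $I-P_1$ or $I-P_2$, and $\zeta$ and $f=\Pi f$ belong to $L^1(0,T;\cH_d)$. For the solutions that arise from Proposition \ref{wp}, integration by parts and density give
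\begin{equation}\label{L2}
\tfrac{d}{dt}\|v\|\le\tfrac12\|\zeta_x\|_{L^\infty}\|v\|+\|f\| .
\end{equation}
Define a symmetric bilinear map $B$, with mean-zero values, by
\[
\widehat{B(f,g)}(n)=\sum_{j+l=n}\frac{\hat f(j)\hat g(l)}{2jl\,D(j,l)}\quad(n\neq0),\qquad D(j,l)=5(j^2+jl+l^2)+3\beta .
\]

\begin{proposition}[Normal form]\label{nf}
For $p\ge0$ we have $\|B(f,g)\|_{p+2}\lesssim\|f\|_p\|g\|+\|f\|\|g\|_p$. Let $v\in C([0,T];H^0_0)$ solve \eqref{aux} in the sense of distributions. Then $y=v-\Pi B(v,v)$ solves
\begin{equation}\label{yeq}
y_t=Ly-\Pi\partial_x(\zeta y)+f+G,
\end{equation}
where
\begin{gather}
G=\Pi\big[B(v,\Pi\partial_x(v^2))+2B(v,\Pi\partial_x(\zeta v))-\partial_x(\zeta\,\Pi B(v,v))-2B(v,f)\big],\label{G}\\
\|G\|_{p+1}\lesssim\big(\|v\|^2+\|\zeta\|\|v\|+\|f\|\big)\|v\|_p .\label{Gest}
\end{gather}
If moreover $v(0)\in H^m$ for some $m\geq0$, then $\sup_t\|v\|_m$ is bounded in terms of $m$, $d$, and upper bounds for $T$, $\|v(0)\|_m$, $\sup_t\|v\|$ and $\int_0^T(\|\zeta\|+\|f\|)\,dt$.
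\end{proposition}

\begin{proposition}[Growth of Sobolev norms]\label{growth}
Let $m\ge4$ be an integer and $u=\cR(0,\eta)$. There is $C=C(m,T)$ such that:
\begin{enumerate}[(i)]
\item if $a\ge\max\{1,\min\{\cA,\cI\}\}$, then $\|(I-P_1)u(T)\|_m\le Ca^{4m+2}e^{(2m+1)aT/\sqrt2}$;
\item if $M\ge\max\{1,\cA\}$, then $\|u(T)\|_m^{4/m}\le CM^{4/m}(M^8+M\cF)$.
\end{enumerate}
\end{proposition}

The next statement is a uniform version of the small-time step in \cite{AM}. We use it once at each end of the time interval, with an accuracy independent of $\eps$.

\begin{proposition}[Uniform translations]\label{trans}
Let $0\le r'<r$, $d\ge1$ and $R,\delta,\tau>0$. There are $t_0\in(0,\tau)$ and a continuous map $\phi\mapsto\eta_\phi$ from $\{\phi\in\cH_d:\|\phi\|\le R\}$ to $L^\infty(0,t_0;\cH)$ such that
\[
\|\cR_{t_0}(u_0,\eta_\phi)-u_0-\phi\|_{r'}\le\delta\qquad\text{whenever }\|u_0\|_r\le R.
\]
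\end{proposition}

We now introduce the pulses. Identify a real mean-zero function $z$ with the complex sequence $z_n=n^{-1/2}\hat z(n)$, $n\ge1$. Then $\|z\|_p^2=2\sum n^{2p+1}|z_n|^2$. Put
\[
g_n=\sqrt{n(n+1)},\qquad \Delta_n=\omega_{n+1}-\omega_n .
\]
Since $\Delta_n-\Delta_{n-1}=20n^3+(10+6\beta)n$, we have
\begin{equation}\label{gap}
\Delta_k\asymp k^4,\qquad |\Delta_n-\Delta_k|\ge20\max\{n,k\}^3\quad(n\ne k).
\end{equation}
Fix $\gamma\in(0,\frac15]$ and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1+\gamma$ and $\int\chi=1$.

\begin{definition}
Let $J\subset[0,T]$ be an interval with left endpoint $t_J$ and length $|J|\ge k^{-9/8}$. The \emph{pulse of rank $k$} on $J$ with parameter $\alpha\in\mathbb C$, $|\alpha|\le1$, is
\[
\zeta=be^{ix}+\bar be^{-ix},\qquad b(t)=\frac{i\alpha}{g_k}\chi_J(t)e^{i\Delta_kt},\qquad \chi_J(t)=\frac1{|J|}\chi\Big(\frac{t-t_J}{|J|}\Big).
\]
An interval on which $\zeta=0$ is called \emph{free}.
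\end{definition}

Let $\zeta$ be a sum of pulses on non-overlapping intervals, and take $\eta=\zeta_t-L\zeta$. Then $v=u-\zeta$ solves \eqref{aux} with $\Pi=I$ and $f=-\zeta\zeta_x$. By \eqref{yeq}, the variable $z=e^{-tL}(v-B(v,v))$ satisfies $z'=Az+e^{-tL}(f+G)$. During a pulse of rank $k$,
\[
(Az)_n=\lambda_{n-1}z_{n-1}-\bar\lambda_nz_{n+1},\qquad \lambda_0=0,\qquad \lambda_n=\frac{g_n}{g_k}\,\alpha\chi_J(t)e^{i(\Delta_k-\Delta_n)t}.
\]
Let $A^0$ be obtained by keeping only the resonant entry $\lambda_k=\alpha\chi_J$. On free intervals $A=A^0=0$. We write
\begin{equation}\label{zeq}
z'=A^0z+E,\qquad E=(A-A^0)z+e^{-tL}(f+G).
\end{equation}
Set $e_J=k^{-5/4}+k^{-5/8}|J|$ for a pulse of rank $k$, and $e_J=0$ for a free interval.

\begin{proposition}[Averaging]\label{avg}
Let $0\le p\le p'\le p+\frac14$, let $J$ be a pulse interval or a free interval, and let $t\in J$. If $\|v\|_p\le\delta\le1$ on $[t_J,t]$, then
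\[
\Big\|\int_{t_J}^tE\Big\|_{p'}\le C(\delta^3|J|+e_J).
\]
If $\tilde v$ is a second solution with the same $\zeta$ and the same bound, then
\[
\Big\|\int_{t_J}^t(E-\tilde E)\Big\|_{p'}\le C(\delta^2|J|+e_J)\sup_{[t_J,t]}\|v-\tilde v\|_p .
\]
The constant depends only on $p,p',\chi,T$.
\end{proposition}

We apply this as follows. Suppose that $U'=-UA^0$ and that $U$ has norm at most $C_0$ from $H^{p'}_0$ to a Banach space $Y$. Since $\int_J\|A^0\|_{H^{p'}\to H^{p'}}\lesssim1$, integration by parts gives
\begin{equation}\label{parts}
\Big\|\int_{t_J}^tUE\Big\|_Y\lesssim C_0\sup_{t'\in[t_J,t]}\Big\|\int_{t_J}^{t'}E\Big\|_{p'},
\end{equation}
and likewise for $E-\tilde E$.

\section{Algebra of the Ladder}\label{S3}

Over a pulse of rank $k$ with parameter $\alpha=\vartheta e^{i\psi}$, the propagator of $A^0$ acts only on $(z_k,z_{k+1})$, by the matrix
\[
Q(\alpha)=\exp\begin{pmatrix}0&-\bar\alpha\\ \alpha&0\end{pmatrix}
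=\begin{pmatrix}\cos\vartheta&-e^{-i\psi}\sin\vartheta\\ e^{i\psi}\sin\vartheta&\cos\vartheta\end{pmatrix}.
\]
Two pulses on each rung are enough to choose the phase of the deposit continuously.

\begin{lemma}\label{two}
There are $\gamma_0\in(0,\frac14)$ and a continuous function $\alpha(\xi)$ on the disc $|\xi|\le4\gamma_0$ such that $|\alpha(\xi)|\le\frac\pi4+\gamma$ and
\[
Q\big(\overline{\alpha(\xi)}\big)Q\big(\alpha(\xi)\big)=V(\xi):=\begin{pmatrix}\xi&-\sqrt{1-|\xi|^2}\\ \sqrt{1-|\xi|^2}&\bar\xi\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
The matrix $Q(\bar\alpha)Q(\alpha)$ lies in $SU(2)$. Its first column is $(\cos^2\vartheta-e^{2i\psi}\sin^2\vartheta,\ \sin2\vartheta\cos\psi)$. At $(\vartheta,\psi)=(\pi/4,0)$ the first entry vanishes and has partial derivatives $-2$ and $-i$. The second entry is positive near that point. The inverse function theorem applies.
\end{proof}

Two pulses with parameters $-\overline{\alpha(\xi)}$ and $-\alpha(\xi)$, in this order, produce $V(\xi)^{-1}$.

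Fix $0\le p<p'$ and put $\sigma=(p+p'+1)/2$. Define
\[
\tail z_n=\Big(\sum_{j\ge n}|z_j|^2\Big)^{1/2},\qquad |z|_X=\sup_{n\ge1}n^\sigma\tail z_n .
\]
As $p+\frac12<\sigma<p'+\frac12$, a dyadic decomposition gives $\|z\|_p\lesssim|z|_X\le\|z\|_{p'}$.

\begin{lemma}[Descending products]\label{down}
Let $\Gamma$ be a finite product of unitary maps of pairs $(z_j,z_{j+1})$, applied in order of non-increasing $j$. Then $|\Gamma z|_X\lesssim|z|_X$, and $\|\Gamma z\|_s\lesssim\|z\|_s$ for each $s\geq0$, uniformly in $\Gamma$.
\end{lemma}

\begin{proof}
Let $n\ge2$. The factors with $j\ge n-1$ preserve $\tail\cdot_{n-1}$, and the later ones do not change the coordinates from $n$ on. Hence $\tail{\Gamma z}_n\le\tail z_{n-1}$, while $\tail{\Gamma z}_1=\tail z_1$. Both bounds follow, because $\|z\|_s^2\asymp\sum n^{2s}\tail z_n^2$.
\end{proof}

Arbitrary ascending products are not uniformly bounded. We restrict them to a family adapted to $X$. Let $\rho>0$ and $N>q\ge2\sigma/\gamma_0^2$. Let $w^*$ be the nonnegative sequence supported in $[q,N]$ with $\tail{w^*}_n=\rho n^{-\sigma}$ for $q\le n\le N$. Put
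\[
\cW=\{w\in\cH_N:|w-w^*|_X\le\gamma_0\rho\}.
\]
This set is compact and convex. For $w\in\cW$ we have $|w|_X\le2\rho$, and $\frac12\rho n^{-\sigma}\le\tail w_n\le2\rho n^{-\sigma}$ for $q\le n\le N$. In particular $w_N\ne0$. Define
\[
c_n=\tail w_n\frac{w_N}{|w_N|},\qquad \xi_k=\frac{w_k}{c_k}\quad(q\le k<N),\qquad \phi(w)=(w_1,\dots,w_{q-1},c_q,0,\dots)\in\cH_q .
\]
These depend continuously on $w$. Since $w_k^*\le\rho k^{-\sigma}\sqrt{2\sigma/k}$ for $q\le k<N$, we have $|\xi_k|\le4\gamma_0$.

Let $V_k$ act by $V(\xi_k)$ on $(z_k,z_{k+1})$. Because $\sqrt{1-|\xi_k|^2}=c_{k+1}/c_k$, it sends $(c_k,0)$ to $(w_k,c_{k+1})$. As $c_N=w_N$, we obtain
\begin{equation}\label{build}
V_{N-1}\cdots V_q\,\phi(w)=w,\qquad |\phi(w)|_X\le2\rho .
\end{equation}
For $w=w^*$ we write $V_k^\circ$ in place of $V_k$. Neither $V_k^\circ$ nor $\phi(w^*)$ depends on $N$.

\begin{lemma}[Ascending products]\label{up}
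For $w\in\cW$ and $q\le k<N$,
\[
|V_{N-1}\cdots V_kz|_X\le C\|z\|_{p'},
\]
where $C$ depends only on $p$ and $p'$.
\end{lemma}

\begin{proof}
Let $x_n$ be the $n$-th coordinate after $V_k,\dots,V_{n-1}$ have acted. Then $x_k=z_k$ and
\[
\frac{x_{j+1}}{c_{j+1}}=\frac{x_j}{c_j}+\frac{\bar\xi_jz_{j+1}}{c_{j+1}} .
\]
Since $2\sigma=(p+\frac12)+(p'+\frac12)$, the Cauchy--Schwarz inequality gives, for $k\le n\le N$,
\[
\frac{|x_n|}{|c_n|}\lesssim\frac{k^\sigma|z_k|}\rho+\frac1{\rho^2}\sum_jj^{2\sigma}|w_j||z_{j+1}|
\lesssim\frac{\|z\|_{p'}}\rho+\frac{\|w\|_p\|z\|_{p'}}{\rho^2}\lesssim\frac{\|z\|_{p'}}\rho .
\]
Thus $|x_n|\lesssim n^{-\sigma}\|z\|_{p'}$. The factors $V_j$ with $j\ge n$ preserve $\tail\cdot_n$, so
\[
\tail{V_{N-1}\cdots V_kz}_n^2=|x_n|^2+\tail z_{n+1}^2 .
\]
For $n<k$ and for $n>N$, the quantity $\tail\cdot_n$ is unchanged.
\end{proof}

\section{Cost and Exact Controllability}\label{S4}

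\begin{definition}
A \emph{$(q,N)$-schedule} in $[t_0,t_1]$ consists of a time $t_*\in(t_0,t_1)$ and, for each $k=q,\dots,N-1$, four subintervals of length at least $k^{-9/8}$, called intervals of rank $k$. The intervals do not overlap. Two of each rank lie before $t_*$, in order of increasing rank (the \emph{ascent}). The other two lie after $t_*$, in order of decreasing rank (the \emph{descent}).
\end{definition}

For every schedule,
\begin{equation}\label{sume}
\sum_Je_J\le C(T)\,q^{-1/4}.
\end{equation}
The constructive parts of our theorems follow from the next proposition, which is proved at the end of this section.

\begin{proposition}\label{main}
Let $0\le s<p<r$, $R,T>0$, $\gamma\in(0,\frac15]$, $\delta\in(0,1)$, $\tau\in(0,T/2)$ and $q_0\ge2$. There are $q\ge q_0$, $t_0\in(0,\tau)$, $t_1\in(T-\tau,T)$ and $C>0$ with the following property. For all $\|u_0\|_r,\|u_1\|_r\le R$, all $N>q$ and every $(q,N)$-schedule in $[t_0,t_1]$, there is a control $\eta$ such that:
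\begin{enumerate}[(a)]
\item On $(0,t_0)$ and $(t_1,T)$ we have $\|\eta(t)\|\le C$. Its restriction to $(0,t_0)$ lies in a fixed compact subset of $L^\infty(0,t_0;\cH)$.
\item On $[t_0,t_1]$ we have $\eta=\zeta_t-L\zeta$, where $\zeta$ consists of pulses on the intervals of the schedule, with $|\alpha|\le\frac\pi4+\gamma$.
\item The parameters of the descending pulses, and the control on $(t_1,T)$, do not depend on $N$.
\item $\|u-\zeta\|_p\le\delta$ on $[t_0,t_1]$, and $\|u(T)-u_1\|_s\le CN^{s-p}$.
\end{enumerate}
\end{proposition}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
Apply Proposition \ref{main} with $\delta=\frac12$, $\tau=\gamma T$, and $q_0$ so large that $4\sum_{k\ge q_0}k^{-9/8}\le\gamma T$. Give the intervals of rank $k$ the length
\[
\tau_k=k^{-9/8}+\frac{(1-3\gamma)T}{4k\log N}.
\]
Their total length is at most $(1-2\gamma)T<t_1-t_0$, so they fit. We obtain
\[
\|\zeta(t)\|=\sqrt2\,|b(t)|\le\sqrt2\,\frac{(\pi+4\gamma)(1+\gamma)}{1-3\gamma}\,\frac{\log N}T,
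\qquad \|\eta(t)\|\le CN^4\log N .
\]
By (a), (d) and \eqref{L2}, $\cA\le\sup\|\zeta\|+C$.

For $t\in[t_0,t_1]$ we have $\int_{t_0}^t\eta=\zeta(t)-L\int_{t_0}^t\zeta$. One integration by parts shows that a pulse of rank $k$ contributes $O(k^{1/8-4})$ to the last integral. Hence $\cI\le\sup\|\zeta\|+C$ as well.

Take $N=\lceil(C/\eps)^{1/(p-s)}\rceil$, so that $\|u(T)-u_1\|_s\le\eps$. The stated bounds follow if we first choose $\gamma$ and $r-p$ small, and then $\eps$ small.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Let $n=\lfloor(R/2\eps)^{1/(r-s)}\rfloor\asymp N_\eps$ and $u_1=\sqrt2Rn^{-r}\cos nx$. Then $\|u_1\|_r=R$ and $\|u_1\|_s\ge2\eps$. So $\|u(T)-u_1\|_s\le\eps$ implies $|\hat u(T,n)|\ge\frac12|\hat u_1(n)|$. For small $\eps$ we have $n\geq 2$, and therefore
\[
\|(I-P_1)u(T)\|_m\ge\tfrac12Rn^{m-r}\qquad\text{for every }m .
\]
Proposition \ref{growth}(i) gives, as $\eps\to0$,
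\[
\min\{\cA,\cI\}\ge\Big(\frac{\sqrt2\,(m-r)}{2m+1}-o(1)\Big)\frac{\log N_\eps}T .
\]
For large $m$ this is the first inequality. In particular $\cA\ge1$.

The second inequality is trivial if $\cA>N_\eps$. Otherwise Proposition \ref{growth}(ii) gives $N_\eps^{4-4(r+1)/m}\lesssim\cA^8+\cA\cF$, and we again take $m$ large. The third follows from the second, since $\cA\le\cF$ by \eqref{L2}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
\textbf{Construction.} Fix $p\in(s,r)$ and $\gamma=\frac15$, and put $h_k=2\sum_{j\ge k}j^{-9/8}$. Place the two ascending intervals of rank $k$, each of length $k^{-9/8}$, in $[t_*-h_k,t_*-h_{k+1}]$. Place the descending ones symmetrically about $t_*$. If $\tau$ is small and $q_0$ is large, the ranks $q,\dots,N-1$ form a schedule in $[t_0,t_1]$ for every $N$.

We take $\delta$ so small that $v\mapsto v-B(v,v)$ changes $H^s$ distances by a factor between $\frac12$ and $\frac32$ on the ball $\|v\|_s\le2\delta$. A further condition on $\delta$ and $q_0$, depending only on $s$ and $T$, appears below.

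Let $\eta^N$ and $u^N$ be given by Proposition \ref{main}. Along a subsequence, the controls on $(0,t_0)$ and the parameters of every pulse converge. Thus $\eta^N$ converges to a control $\eta$, uniformly outside each neighbourhood of $t_*$. Let $\zeta$ be the corresponding sum of pulses.

Define $u$ by solving forwards from $u_0$ on $[0,t_*)$ and backwards from $u_1$ on $(t_*,T]$. Then (i) holds. Since $u^N(T)\to u_1$ in $H^s$, Proposition \ref{wp} shows that $u^N\to u$ in $H^s$, uniformly away from $t_*$. Hence $v=u-\zeta$ satisfies $\|v\|_p\le\delta$ on $[t_0,t_1]\setminus\{t_*\}$.

\smallskip\noindent\textbf{Behaviour at $t_*$.} Fix $n$ and let $j>\max\{n,q\}$. On $[t_*-h_j,t_*+h_j]$ the operator $A^0$ does not act on the $n$-th coordinate. By \eqref{zeq} and Proposition \ref{avg}, the oscillation of $z^N_n$ on this interval is at most $C(h_j+j^{-1/4})$, uniformly in $N$. The same bound holds for $z_n$, so $z_n$ has a two-sided limit at $t_*$.

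As $z$ is bounded in $H^p$, it has a limit in $H^s$. By the choice of $\delta$, so does $v$. During a pulse of rank $k$ we have $|b|\lesssim k^{1/8}$ and $|t-t_*|\le h_k\lesssim k^{-1/8}$. This proves (ii).

\smallskip\noindent\textbf{Truncated controls.} Let $u^{(j)}$ be the solution in (iii), with $j>q$. It equals $u$ up to time $t_*-h_j$, and then evolves without force for a time $2h_j$. Note that $\zeta(t_*\pm h_j)=0$. The free flow is continuous, and $v$ is continuous at $t_*$, so
\[
\epsilon_j:=\|u^{(j)}(t_*+h_j)-v(t_*+h_j)\|_s\longrightarrow0 .
\]
On $[t_*+h_j,t_1]$ put $\tilde v=u^{(j)}-\zeta$. There the propagators of $A^0$ are descending products, so they are uniformly bounded in $H^s$ by Lemma \ref{down}.

Apply Duhamel's formula to $z-\tilde z$. Use \eqref{parts}, \eqref{sume}, and Proposition \ref{avg} with both indices equal to $s$. As long as $\|\tilde v\|_s\le2\delta$, we obtain
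\[
\sup\|v-\tilde v\|_s\le C\epsilon_j+C(\delta^2+q^{-1/4})\sup\|v-\tilde v\|_s,
\]
with $C=C(s,T)$. We choose $\delta$ and $q_0$ at the outset so that $C(\delta^2+q_0^{-1/4})\le\frac12$. For large $j$, a continuity argument then gives $\|v-\tilde v\|_s\le2C\epsilon_j$ up to time $t_1$. Proposition \ref{wp} on $[t_1,T]$ yields (iii).

\smallskip\noindent\textbf{The converse.} Take $\Pi=I-P_2$, $v=\Pi u$, $\zeta=P_2u$ and $f=-\Pi(\zeta\zeta_x)$. The square of $P_1u$ has no frequency above $2$, and $(I-P_1)u$ is bounded in $L^2$. Hence $\|\zeta\|+\|f\|\lesssim1+\|P_1u\|$, which is integrable.

Equation \eqref{aux} holds on both sides of $t_*$. Its right-hand side belongs to $L^1(0,T;H^{-5})$ and $v$ is continuous, so it holds on all of $(0,T)$. Proposition \ref{nf} gives $v(T)\in H^m$ for every $m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Fix $p'\in(p,r)$ with $p'\le p+\frac14$, and use the notation of Section \ref{S3}. In Steps 2 and 3 the constants depend only on $p,p',\gamma,T$. We choose $\rho$ small in terms of these and $\delta$. We then take $q\ge\max\{q_0,2\sigma/\gamma_0^2,\rho^{-8}\}$, so that $q^{-1/4}\le\rho^2$.

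\smallskip\noindent\underline{STEP 1}: \emph{The two ends.} Choose $d\ge q$ such that $\|(I-P_d)u\|_{p'}\le\rho^2/3$ whenever $\|u\|_r\le R$. The functions $\phi(w)-P_du_0$, $w\in\cW$, lie in a ball of $\cH_d$ that does not depend on $N$ or $u_0$.

Apply Proposition \ref{trans} on this ball, with $r'=p'$ and accuracy $\rho^2/3$. Take the time so short that $\|(e^{t_0L}-I)\phi(w)\|_{p'}\le\rho^2/3$ for all $w$. This gives controls on $(0,t_0)$, continuous in $w$, for which
\begin{equation}\label{start}
\|e^{-t_0L}u(t_0)-\phi(w)\|_{p'}\le\rho^2 .
\end{equation}
Apply the same argument backwards from $u_1$, aiming at $e^{TL}\phi(w^*)$. It gives a time $t_1$, a state $\tilde u$, and a control on $(t_1,T)$ that steers $\tilde u$ exactly to $u_1$, with
\begin{equation}\label{end}
\|e^{-t_1L}\tilde u-\phi(w^*)\|_{p'}\le\rho^2 .
\end{equation}
These three objects do not depend on $N$ or $w$. Property (a) holds.

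\smallskip\noindent\underline{STEP 2}: \emph{The ladder.} For $w\in\cW$, choose the pulses by Lemma \ref{two}. The two ascending pulses of rank $k$ produce $V_k$, and the two descending ones produce $(V_k^\circ)^{-1}$. Properties (b) and (c) hold.

Let $U(t)$ be the propagator of $A^0$ from time $t$ to time $t_*$. For $t\le t_*$ it has the form $V_{N-1}\cdots V_{k+1}\tilde Q$, where $\tilde Q$ is a unitary map of $(z_k,z_{k+1})$. For $t\ge t_*$ it has the same form with $V_j^\circ$ in place of $V_j$. Lemmas \ref{up} and \ref{down} give
\begin{equation}\label{U}
|U(t)h|_X\lesssim\|h\|_{p'},\qquad |U(t)^{-1}h|_X\lesssim|h|_X .
\end{equation}

Put $v=u-\zeta$ and $Z=Uz$, so that $Z'=UE$. By \eqref{build} and \eqref{start}, $\|v(t_0)\|_p\lesssim\rho$. Proposition \ref{nf} then gives $\|z(t_0)-\phi(w)\|_{p'}\lesssim\rho^2$. Therefore $|Z(t_0)-w|_X\lesssim\rho^2$.

Suppose that $\|v\|_p\le K\rho\le1$ on $[t_0,t]$. Proposition \ref{avg}, together with \eqref{parts}, \eqref{sume} and \eqref{U}, gives
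\[
|Z(t)-w|_X\le C(\rho^2+K^3\rho^3).
\]
If $\rho$ is small in terms of $K$, then $|Z(t)|_X\le3\rho$. By \eqref{U}, $\|z(t)\|_p\le C_1\rho$, with $C_1$ independent of $K$. Hence $\|v(t)\|_p\le C_1\rho+CK^2\rho^2$.

Fix $K>2C_1$ so large that $\|v(t_0)\|_p<K\rho$, and then take $\rho$ small, with $K\rho\le\delta$. By continuity,
\begin{equation}\label{boot}
\|v(t)\|_p\le K\rho,\qquad |Z(t)-w|_X\le C\rho^2\qquad(t_0\le t\le t_1).
\end{equation}

\smallskip\noindent\underline{STEP 3}: \emph{The choice of $w$.} The operator $U^\circ=U(t_1)=V^\circ_{N-1}\cdots V^\circ_q$ is independent of $w$ and commutes with $P_N$. Define
\[
\Theta(w)=P_NU^\circ e^{-t_1L}\big(v(t_1)-\tilde u\big).
\]
By Proposition \ref{wp}, $\Theta:\cW\to\cH_N$ is continuous. We have
\[
U^\circ e^{-t_1L}v(t_1)=Z(t_1)+U^\circ e^{-t_1L}B(v(t_1),v(t_1)),\qquad U^\circ\phi(w^*)=w^* .
\]
Using \eqref{end}, \eqref{U} and \eqref{boot}, we obtain, for small $\rho$,
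\[
|\Theta(w)-(w-w^*)|_X\le C\rho^2\le\gamma_0\rho .
\]
Thus $w\mapsto w-\Theta(w)$ maps $\cW$ into itself. Brouwer's theorem gives $w\in\cW$ with $\Theta(w)=0$, that is, $P_Nv(t_1)=P_N\tilde u$.

Now $u(t_1)=v(t_1)$, and both $v(t_1)$ and $\tilde u$ are bounded in $H^p$. Hence $\|u(t_1)-\tilde u\|_s\lesssim N^{s-p}$. The Lipschitz property on $[t_1,T]$ completes the proof of (d).
\end{proof}

\section{Proof of Propositions \ref{nf}--\ref{avg}}\label{S5}

\subsection{Multilinear estimates}
We have $D(j,l)\ge\max\{|j|,|l|\}^2$. Let $B_\Lambda$ be the part of $B$ in which $\max\{|j|,|l|\}\ge\Lambda$, so that $B_1=B$. The multipliers of $B(f,g)$ and $B(f,g_x)$ are bounded by $|j|^{-1}\max\{|j|,|l|\}^{-2}$. Also $\sum_j|j|^{p-1}|\hat f(j)|\lesssim\|f\|_p$. Young's inequality gives, for $p\ge0$ and $0\le\nu\le2$,
\begin{equation}\label{B1}
\|B_\Lambda(f,g)\|_{p+\nu}+\|B_\Lambda(f,g_x)\|_{p+\nu}\lesssim\Lambda^{\nu-2}\big(\|f\|_p\|g\|+\|f\|\|g\|_p\big).
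\end{equation}
Next, $|l|^p|\widehat{gh}(l)|\lesssim\|g\|_p\|h\|+\|g\|\|h\|_p$. So $|n|^{p+2}$ times the $n$-th Fourier coefficient of $B(f,\Pi\partial_x(gh))$ is bounded by the right-hand side of the next inequality. Summing in $n$, we get
\begin{equation}\label{B2}
\|B(f,\Pi\partial_x(gh))\|_{p+1}\lesssim\|f\|_p\|g\|\|h\|+\|f\|\|g\|_p\|h\|+\|f\|\|g\|\|h\|_p .
\end{equation}

\subsection{Proof of Proposition \ref{nf}}
The bound on $B$ is contained in \eqref{B1}. The identity $\omega_{j+l}-\omega_j-\omega_l=jl(j+l)D(j,l)$ says that
\[
LB(v,v)-2B(v,Lv)=vv_x .
\]
Write \eqref{aux} as $v_t=Lv+F$. Then
\[
y_t=Ly+F+\Pi(vv_x)-2\Pi B(v,F).
\]
Inserting $F$ and $v=y+\Pi B(v,v)$ gives \eqref{yeq} and \eqref{G}. The computation is valid for $v\in C([0,T];H^0_0)$. Indeed, $|\hat F(l)|\le|l|h(t)$ with $h\in L^1$, so the series for each coefficient of $e^{-tL}B(v,v)$ can be differentiated term by term. Estimate \eqref{Gest} follows from \eqref{B1} and \eqref{B2}.

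For the last assertion, let $0\le m'\le m$. Let $\Xi$ be the Fourier multiplier with symbol $\Xi_n=|n|^{m'}(1+|n|/n_0)^{-m'-1}$. For nonzero $n,n'$ with $|n-n'|\le d$ we have $|\Xi_n/\Xi_{n'}-1|\lesssim1/|n|$, uniformly in $n_0\ge1$. Integrating by parts in the transport term of \eqref{yeq} therefore gives
\[
\tfrac d{dt}\|\Xi y\|\le C\|\zeta\|\|\Xi y\|+\|f+G\|_{m'} .
\]
Suppose that $v$ is bounded in $H^p$ and that $m'\le p+1$. By \eqref{Gest} and Gronwall's inequality, $\Xi y$ is bounded in $L^2$, uniformly in $n_0$. Letting $n_0\to\infty$ bounds $y$ in $H^{m'}$, and hence also $v=y+\Pi B(v,v)$. Starting from $p=0$, we reach $m$ in finitely many steps. \qed

\subsection{Proof of Proposition \ref{growth}}
The solution is smooth in $x$. If $M\ge\max\{1,\|v\|\}$, interpolation gives
\[
M^2\|v\|_{m-1}\le\epsilon\|v\|_m+C_\epsilon M^{2m+1}\qquad(\epsilon>0).
\]
Put $Y=\|y\|_m$. Since $\|v\|_m\le Y+CM\|v\|_{m-1}$, it follows that
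\begin{equation}\label{interp}
\|v\|_m+M^2\|v\|_{m-1}\lesssim Y+M^{2m+1}.
\end{equation}

(i) If $\cA\le a$, take $\zeta=P_1u$, $\Pi=I-P_1$ and $f=-\zeta\zeta_x$. If $\cI\le a$, take $\zeta=\int_0^t\eta$, $\Pi=I$ and $f=L\zeta-\zeta\zeta_x$. In both cases $v=u-\zeta$ solves \eqref{aux} with $v(0)=0$. Moreover $\zeta=be^{ix}+\bar be^{-ix}$ with $|b|\le a/\sqrt2$, and $\|f\|\lesssim a^2$. By \eqref{L2},
\[
\|v(t)\|\le M(t):=Ca^2e^{at/\sqrt2},\qquad C\geq1 .
\]
The contribution of the transport term in \eqref{yeq} to $(Y^2)'$ is
\[
4\sum_{n\ge1}\big((n+1)^{2m+1}-n^{2m+1}\big)\operatorname{Im}\big(b\,\hat y(n)\overline{\hat y(n+1)}\big)
\le2(2m+1)|b|\,Y\big(Y+C\|y\|_{m-1}\big).
\]
By \eqref{B1} and \eqref{Gest},
\[
|b|\|y\|_{m-1}+\|f+G\|_m\lesssim M^2\|v\|_{m-1}+M.
\]
Hence \eqref{interp} gives
\[
Y'\le\Big(\frac{(2m+1)a}{\sqrt2}+C\Big)Y+CM(t)^{2m+1}.
\]
Gronwall's inequality yields $Y(T)\lesssim M(T)^{2m+1}$. Using \eqref{interp} once more, we obtain (i).

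(ii) Take $v=u$, $\Pi=I$, $\zeta=0$ and $f=\eta$. Then
\[
y_t=Ly+\eta+B(u,\partial_x(u^2))-2B(u,\eta).
\]
Since $D(n+1,-1)=D(n,1)$, the $H^m$ scalar product satisfies
\[
(B(u,\eta),u)_m=\sum_{n\ge1}\frac{(n+1)^{2m+1}-n^{2m+1}}{n(n+1)D(n,1)}\operatorname{Re}\big(\hat\eta(1)\hat u(n)\overline{\hat u(n+1)}\big).
\]
The coefficient is $O(n^{2m-4})$, so this is $O(\|\eta\|\|u\|_{m-2}^2)$. By \eqref{B1}, we also have
\[
|(B(u,\eta),B(u,u))_m|\lesssim M\|\eta\|\|u\|_{m-2}^2 .
\]
Put $W^2=Y^2+M^{4m+2}$. By \eqref{interp}, $\|u\|_{m-2}^2\lesssim M^{4/m}W^{2-4/m}$. Moreover $Y\le W^{2-4/m}$, because $m\ge4$. Therefore
\[
(W^2)'\lesssim W^2+M^{1+4/m}\|\eta\|W^{2-4/m},\qquad\text{that is,}\qquad (W^{4/m})'\lesssim W^{4/m}+M^{1+4/m}\|\eta\| .
\]
As $W(0)^{4/m}=M^{8+4/m}$, Gronwall's inequality and \eqref{interp} prove (ii). \qed

\subsection{Proof of Proposition \ref{trans}}
We first extend the asymptotic property of \cite{AM} to rough data, uniformly on bounded sets. Let $u_0$, $\zeta$ and $\phi$ range over bounded subsets of $H^r_0$, $\cH_d$ and $\cH$, respectively. For $0<h\le1$, the function
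\[
v(t)=\cR_t(u_0+h^{-1/2}\zeta,\,h^{-1}\phi)-h^{-1/2}\zeta
\]
solves \eqref{aux} with $\Pi=I$, with $h^{-1/2}\zeta$ in place of $\zeta$, and with $f=h^{-1}(\phi-\zeta\zeta_x)+h^{-1/2}L\zeta$. These coefficients are bounded in $L^1(0,h;\cH_{2d})$. By \eqref{L2} and Proposition \ref{nf}, $v$ is bounded in $H^r$ on $[0,h]$.

Integrating the equation gives $v(h)-u_0-\phi+\zeta\zeta_x=O(h^{1/2})$ in $H^{-5}$. By interpolation,
\begin{equation}\label{asym}
v(h)\longrightarrow u_0+\phi-\zeta\zeta_x\quad\text{in }H^{r'}\text{ as }h\to0,
\end{equation}
uniformly in $(u_0,\zeta,\phi)$, for every $r'<r$.

Fix a compact metric space $\mathcal K$. Call a continuous map $\phi$ from $\mathcal K$ to some $\cH_d$ \emph{attainable} if the following holds for all $0\le r'<r$ and $R,\delta,\tau>0$. There are a time $t_0\in(0,\tau)$ and $\cH$-valued controls, continuous from $\mathcal K$ to $L^\infty$, that steer every $u_0$ with $\|u_0\|_r\le R$ to within $\delta$ of $u_0+\phi$ in $H^{r'}$. It suffices to show that all such maps are attainable.

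Maps into $\cH$ are attainable, by \eqref{asym} with $\zeta=0$.

A sum of two attainable maps is attainable. To see this, choose $r''\in(r',r)$. Approximate the first translation in $H^{r''}$. Then approximate the second in $H^{r'}$, on the resulting bounded subset of $H^{r''}$.

Suppose that all continuous maps into $\cH_d$ are attainable, and let $\zeta$ be one of them. We claim that $-\zeta\zeta_x$ is attainable. Fix a small $h$ in \eqref{asym}, with $\phi=0$. Approximate the translation by $h^{-1/2}\zeta$ in $H^{r''}$. Let the equation run freely for a time $h$; this flow is Lipschitz on bounded subsets of $H^{r''}$. Then approximate the translation by $-h^{-1/2}\zeta$ in $H^{r'}$. This proves the claim.

Finally, for a continuous $c:\mathcal K\to\mathbb C$, put
\[
\zeta_1=2\operatorname{Re}(ce^{idx}+e^{ix}),\qquad \zeta_2=2\operatorname{Re}(ice^{idx}-ie^{ix}).
\]
Then $\zeta_1^2+\zeta_2^2-8\operatorname{Re}(ce^{i(d+1)x})$ is independent of $x$. Every continuous map into $\cH_{d+1}$ is thus the sum of a continuous map into $\cH_d$ and of $-\zeta_1\partial_x\zeta_1-\zeta_2\partial_x\zeta_2$, for a suitable $c$. Induction on $d$ completes the proof. \qed

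\subsection{Proof of Proposition \ref{avg}}
By \eqref{B2}, the cubic term $e^{-tL}B(v,\partial_x(v^2))$ contributes $O(\delta^3|J|)$. On a free interval it is the only term.

Consider a pulse of rank $k$. We have $\sup\chi_J+\int|\chi_J'|\lesssim k^{9/8}$. By \eqref{gap} and one integration by parts,
\begin{equation}\label{b}
|b|\lesssim k^{1/8},\qquad\int_J(|b|+|b|^2)\lesssim k^{-7/8},\qquad\Big|\int_{t_J}^tb\Big|+\Big|\int_{t_J}^tb^2\Big|\lesssim k^{-15/4}.
\end{equation}

\emph{The non-resonant transitions.} The operator $S(t)=\int_{t_J}^t(A-A^0)$ has the same tridiagonal form as $A$. Its entries satisfy, by \eqref{gap},
\[
\Big|\int_{t_J}^t\lambda_n\Big|\lesssim\frac{n\,k^{1/8}}{\max\{n,k\}^3}\qquad(n\ne k).
\]
So $S$ gains $\nu\in[0,2]$ derivatives, with norm $O(k^{\nu-15/8})$. As $p'-p\le\frac14$,
\[
\|S\|_{H^p\to H^{p'}}\lesssim k^{-13/8},\qquad\|S\|_{H^{p-1}\to H^{p'}}\lesssim k^{-5/8}.
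\]
By \eqref{zeq} and \eqref{Gest}, $\|z'\|_{p-1}\lesssim1+|b|+|b|^2$. Hence
\[
\Big\|\int_{t_J}^t(A-A^0)z\Big\|_{p'}=\Big\|S(t)z(t)-\int_{t_J}^tSz'\Big\|_{p'}\lesssim k^{-13/8}+k^{-5/8}\big(|J|+k^{-7/8}\big)\lesssim e_J .
\]

\emph{The remaining terms.} The rest of $f+G$ is
\[
-\zeta\zeta_x+2B(v,\partial_x(\zeta v))-\partial_x(\zeta B(v,v))+2B(v,\zeta\zeta_x).
\]
Note that $\zeta\zeta_x=\partial_x\operatorname{Re}(b^2e^{2ix})$, so $|b|^2$ does not occur. The expression is therefore a finite sum of terms $h(t)\Phi(v)$. Here $h$ is the real or imaginary part of $b$ or $b^2$, and $\Phi$ is a time-independent constant, linear or quadratic map. By \eqref{B1}, each $\Phi$ is a bounded polynomial map from $H^p$ to $H^{p'}$.

Let $\Lambda=\lceil k^{1/2}\rceil$. Using \eqref{B1} with $\nu=p'-p+1$, we get
\[
\|\Phi(v)-\Phi(P_\Lambda v)\|_{p'}\lesssim\Lambda^{-3/4}\le k^{-3/8}.
\]
By \eqref{b}, this difference contributes $O(k^{-5/4})$.

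It remains to integrate $h(t)e^{-tL}\Phi(P_\Lambda v)$. Equation \eqref{aux} gives
\[
\|\partial_tP_\Lambda v\|_p\lesssim\Lambda^5+\Lambda^{3/2}+\Lambda|b|+|b|^2\lesssim\Lambda^5 .
\]
The frequencies of $\Phi(P_\Lambda v)$ are at most $2\Lambda+2$. So $e^{-tL}\Phi(P_\Lambda v)$ is $O(1)$ in $H^{p'}$, and its time derivative is $O(k^{5/2})$. Integrating by parts against the primitive of $h$, and using \eqref{b}, we find a contribution
\[
O\big(k^{-15/4}(1+k^{5/2}|J|)\big)=O(e_J).
\]
This proves the first estimate.

For the second, write $\mathcal D=\sup_{[t_J,t]}\|v-\tilde v\|_p$. The terms independent of $v$ cancel, and \eqref{B1} and \eqref{B2} are multilinear. The cubic term therefore contributes $O(\delta^2|J|\mathcal D)$. We also have
\[
\|z-\tilde z\|_p\lesssim\mathcal D,\qquad\|z'-\tilde z'\|_{p-1}\lesssim(1+|b|+|b|^2)\mathcal D,\qquad\|\partial_tP_\Lambda(v-\tilde v)\|_p\lesssim\Lambda^5\mathcal D,
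\]
and the bounds on $\Phi$ hold for differences, with an extra factor $\mathcal D$. The two integrations by parts above then give $O(e_J\mathcal D)$. \qed

\end{document}
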